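# When do data decouple epistemic and aleatoric uncertainties? The Bernstein-von Mises theorem for outer probability measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outer probability measures (OPMs) combine integrals, for aleatoric uncertainty, with suprema, for epistemic uncertainty, and can be updated by Bayes' rule. Yet, existing Bernstein-von Mises theorems take the prior to be purely of one kind. In this work, we treat mixed priors, for i.i.d. data and a regular likelihood on $\mathbb R^d$, with convergence tested on bounded continuous functions. We obtain i) a necessary and sufficient condition on an arbitrary OPM prior for the centred and rescaled posterior to have a deterministic limit, together with the list of all limits, each of which has a dimension $\alpha\in[0,d]$, ii) a proof that the condition holds at almost every point of the support for any finite nesting of suprema and integrals with tame (definable in $\mathbb R_{\mathrm{an},\exp}$) ingredients, whereas it can fail everywhere with smooth ones, iii) a decoupling theorem for tame priors in which the integrals come first: almost everywhere, $\alpha$ is an integer and the limit splits into a Gaussian distribution and a Gaussian possibility function on random complementary subspaces, and iv) a proof that, when the suprema come first, every $\alpha$ occurs and every possible limit can be approached.

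## 1 INTRODUCTION

Hieu et al. (2025) proposed to keep the two types of uncertainty apart by giving each its own operation: random variables are integrated out, and fixed but unknown quantities are maximised out. A model containing both is an outer probability measure (OPM). In support of this framework, they gave a Bernstein-von Mises (BvM) theorem in which a possibilistic prior leads to a Gaussian possibility function, just as a probabilistic prior leads to a Gaussian distribution.

Neither theorem covers the case for which the framework was built, where both types of uncertainty affect the same parameter. Three questions arise. Does the posterior still have a limit? How much of the prior is forgotten? Are the two types of uncertainty still distinguishable in the limit? The difficulty is that suprema and integrals do not commute, so that there is neither a density nor a possibility function to expand around the true parameter.

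We answer these questions for regular parametric likelihoods. The posterior remembers exactly one feature of the prior, its *tangent* at the true parameter. The two known BvM theorems turn out to be the endpoints of a continuum, and a prior as simple as "an unknown number plus the square of a uniform one" lies strictly between them. Whether decoupling is guaranteed depends on the order of the variables in the prior.

After recalling OPMs in Section 2 and discussing earlier work in Section 3, we introduce tangents in Section 4. The main results, in Section 5, are i) a BvM criterion for arbitrary priors, ii) a BvM theorem, at almost every point of the support, for tame hierarchical priors of any depth, iii) a decoupling theorem for tame priors of black-box type, and iv) constructions showing that tameness cannot be replaced by smoothness and that decoupling fails in the opposite order. All proofs are in the supplementary material.

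## 2 OVERVIEW OF OUTER PROBABILITY MEASURES

**General OPMs** We call *sublinear* a functional on non-negative functions that is monotone, positively homogeneous and subadditive. An OPM on $\mathbb R^d$ is a sublinear functional $\bar P$ on bounded non-negative functions such that $\bar P(\mathbf 1)=1$. The credibility of a set $A$ is $\bar P(A)=\bar P(\mathbf 1_A)$. The *support* of $\bar P$ consists of the points whose neighbourhoods all have positive credibility. A probability density $p$ gives the OPM $\varphi\mapsto\int\varphi p$, and a possibility function $f$ gives $\varphi\mapsto\sup\varphi f$. Where measurability is in doubt, we use upper integrals and outer probabilities.

**Hierarchical priors** Let the parameter be a function $\vartheta(z)$ of latent variables $z=(z_1,\dots,z_m)\in\mathbb R^m$. Each $z_i$ is specified given its predecessors, by a density if it is aleatoric and by a possibility function if it is epistemic. With $q(z)$ the product of these conditional terms, the prior is

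$$\bar P(\varphi)=Q_1\cdots Q_m\big[q(z)\,\varphi(\vartheta(z))\big],\qquad Q_i\in\Big\{\int\mathrm dz_i,\ \sup_{z_i}\Big\}.\tag{1}$$

After the two basic models of Hieu et al. (2025, Section 4), we say that (1) is of *black-box type* if all the integrals precede all the suprema, and of *statistical type* if all the suprema precede all the integrals.

**Tame priors** A set or a function is *tame* if it is definable in $\mathbb R_{\mathrm{an},\exp}$. This means that it, or its graph, is described by a finite formula made of polynomials, the exponential, analytic functions restricted to compact boxes, inequalities, logical connectives and quantifiers over the reals. The prior (1) is tame if $q$ and $\vartheta$ are. This allows for Gaussian, Gamma and uniform terms, variables with finitely many values, and neural networks $\vartheta$ with ReLU, sigmoid or softmax units; see Kratsios et al. (2026) for further architectures. The latent variables can be unbounded and non-identifiable, and $q$ and $\vartheta$ can be discontinuous.

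## 3 RELATED WORK

**BvM theorems** The probabilistic theorem can be found in van der Vaart (1998). The possibilistic one is given by Hieu et al. (2025), following the preprint of Houssineau et al. (2019). Martin and Williams (2024) obtain a Gaussian limit for inferential models, which are possibility measures built without a prior. Non-standard limits are known for integrals in singular models (Watanabe, 2009) and for suprema over semi-algebraic sets (Drton, 2009). Empirical Bayes (Petrone et al., 2014) also maximises an integral, but it fixes the maximiser and returns a probability distribution. We know of no BvM theorem for priors that nest the two operations.

**Tangent measures and random sets** Our tangents adapt those of Preiss (1987), and the idea that unique tangents are flat almost everywhere comes from Mattila (2005). For measures, flatness forces an integer dimension, which is no longer true for OPMs. The first step of our decoupling theorem is a weighted form of the approximation of mean densities of random sets by Minkowski contents (Ambrosio et al., 2009). The components of the resulting limit are Gaussian random fuzzy vectors, as studied by Denœux (2023).

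**Tame integration** Cluckers and Miller (2011) exhibit a class of functions that is stable under integration. We need stability under suprema too, and settle for an approximate version, Lemma 3. Its proof follows the method of asymptotic integration of Rosenlicht (1983); see Freni (2025) for asymptotic integration in exponential o-minimal theories. We prove this lemma in full, but use it only as a tool and claim no priority for it.

## 4 TANGENTS OF OUTER PROBABILITY MEASURES

Let $\mathcal C$ be the set of non-negative continuous functions on $\mathbb R^d$ with compact support. An *improper OPM* is a finite sublinear functional $\bar T\neq0$ on $\mathcal C$. It extends to any non-negative continuous function by taking the supremum over its minorants in $\mathcal C$.

**Definition 1.** An improper OPM $\bar T$ is *flat of dimension* $\alpha$ if
$$\bar T\big(\psi((\cdot-a)/s)\big)=s^\alpha\,\bar T(\psi)\qquad\text{for all }\psi\in\mathcal C,\ a\in\mathbb R^d,\ s>0.$$

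Such an OPM favours no location and no scale. The uniform improper prior $\psi\mapsto\int\psi$ is flat of dimension $d$, and the uninformative possibilistic prior $\psi\mapsto\sup\psi$ is flat of dimension $0$. For $0<\alpha<d$, the norm of $L^{d/\alpha}$ is an example. The endpoints are rigid.

**Proposition 1.** *If $\bar T$ is flat of dimension $\alpha$, then $\alpha\in[0,d]$ and $\bar T(\psi)>0$ for all non-zero $\psi\in\mathcal C$. Moreover,*

*(i) $\alpha=d$ $\iff$ $\bar T$ is additive $\iff$ $\bar T$ is a multiple of the Lebesgue integral;*

*(ii) $\alpha=0$ $\iff$ $\bar T$ commutes with finite maxima $\iff$ $\bar T$ is a multiple of the supremum.*

**Definition 2.** For a point $\theta^*$, let $\bar P_\epsilon(\psi)=\bar P\big(\psi((\cdot-\theta^*)/\epsilon)\big)$. An improper OPM $\bar T$ is a *tangent* of $\bar P$ at $\theta^*$ if there are constants $c(\epsilon)>0$ such that $\bar P_\epsilon(\psi)/c(\epsilon)\to\bar T(\psi)$ as $\epsilon\to0$, for all $\psi\in\mathcal C$.

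A tangent, if it exists, is unique up to a constant factor.

**Example 1.** Let $\vartheta(z)=z$ in (1), with $q$ continuous and positive at $\theta^*$. A change of variables shows that the tangent is $\psi\mapsto Q_1\cdots Q_d\psi$. Its dimension is the number of aleatoric coordinates.

**Example 2.** Let $\theta=y+X^2$, where nothing is known about $y\in\mathbb R$ and where, given $y$, the variable $X$ is uniform on $[-1,1]$. At every $\theta^*$,
$$\bar P_\epsilon(\psi)=\frac{\sqrt\epsilon}{2}\,\sup_a\int_{|u|\le\epsilon^{-1/2}}\psi(a+u^2)\,\mathrm du .$$
The tangent is therefore $\psi\mapsto\sup_a\int\psi(a+u^2)\mathrm du$, which is flat of dimension $1/2$. If $X$ is drawn first and $y$ may depend on it, the prior becomes $\varphi\mapsto\sup\varphi$ and the dimension is $0$.

## 5 ASYMPTOTIC ANALYSIS

Let $X_1,X_2,\dots$ be i.i.d., and let $L_n(\theta)=\prod_{i=1}^n\ell(X_i\,|\,\theta)$ for $\theta\in\Theta$, with $L_n=0$ outside $\Theta$. The function $\ell$ can be a density, a possibility function or the exponential of a negative loss. We consider the following assumptions:

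- **A.1** The set $\Theta\subset\mathbb R^d$ is compact. The map $\theta\mapsto\log\ell(x\,|\,\theta)$ is continuous and dominated by an integrable function of $x$. Its expectation has a unique maximiser $\theta^*$, which is interior to $\Theta$.
- **A.2** On a neighbourhood of $\theta^*$, this map is twice continuously differentiable, with Hessian dominated by an integrable function. At $\theta^*$, the negative expected Hessian $\mathcal J$ and the covariance of the score are finite and positive definite.
- **A.3** The point $\theta^*$ is in the support of the prior $\bar P$.

Let $\hat\theta_n$ be the maximum likelihood estimator. By Bayes' rule for OPMs, the posterior OPM of $h=\sqrt n(\theta-\hat\theta_n)$ is
$$\bar G_n(\varphi)=\frac{\bar P\big(\varphi(\sqrt n(\cdot-\hat\theta_n))\,L_n\big)}{\bar P(L_n)}.$$
We write $\overline{\mathrm N}(h)=\exp(-\tfrac12h^\top\mathcal Jh)$ for the Gaussian possibility function with precision $\mathcal J$.

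### 5.1 Bernstein-von Mises theorem for arbitrary priors

**Theorem 1.** *Let $\bar P$ be any OPM. Under Assumptions A.1-A.3, the following are equivalent:*

*(a) for every $\varphi\in\mathcal C$, $\bar G_n(\varphi)$ converges in probability to a constant, and these constants are not all zero;*

*(b) $\bar P$ has a flat tangent $\bar T$ at $\theta^*$.*

*In this case, for every bounded continuous $\varphi\ge0$,*
$$\bar G_n(\varphi)\longrightarrow\bar G_{\bar T}(\varphi)\doteq\frac{\bar T(\varphi\,\overline{\mathrm N})}{\bar T(\overline{\mathrm N})}\tag{2}$$
*in probability and, with $\alpha$ the dimension of $\bar T$,*
$$\log\bar P(L_n)=\log L_n(\hat\theta_n)-\frac\alpha2\log n+o_P(\log n).\tag{3}$$
*Every flat $\bar T$ is the tangent at $\theta^*$ of some prior.*

By Proposition 1, the limit is the Gaussian distribution when $\alpha=d$ and the Gaussian possibility function when $\alpha=0$. For any other $\alpha$, it is neither a probability distribution nor a possibility function. Since $\bar G_{\bar T}$ determines $\bar T$ up to a factor, the tangent is exactly what the data do not erase. Equation (3) is a Bayesian information criterion for OPMs, with $\alpha$ in place of the number of parameters.

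The limit found by Hieu et al. (2025) keeps a special role, since it bounds all the others on convex hypotheses.

**Corollary 1.** *Under A.1-A.3 and (b), $\bar G_n(A)\le\sup_{h\in A}\overline{\mathrm N}(h)+o_P(1)$ for every non-empty closed convex set $A$.*

### 5.2 Hierarchical priors

It remains to decide whether the priors that one can write down satisfy (b). The next theorem puts no restriction on the number or the order of the suprema and integrals.

**Theorem 2.** *Let $\bar P$ be a tame prior of the form (1).*

*(i) $\bar P$ has a tangent at every $\theta^*$ such that, for some $K$, $\bar P(|\theta-\theta^*|\le\epsilon)\ge\epsilon^K$ for all small $\epsilon$.*

*(ii) At Lebesgue-almost every $\theta^*$ in its support, $\bar P$ has a flat tangent. At such a point, (2) and (3) hold for every likelihood satisfying A.1-A.2.*

A null set has to be excluded, as a prior density with a jump shows. At the exceptional points covered by (i), Lemma 2 still gives the asymptotic form of the posterior, which then depends on $\sqrt n(\hat\theta_n-\theta^*)$.

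### 5.3 Decoupling for priors of black-box type

For a linear subspace $E\subseteq\mathbb R^d$, let $Z_E$ be the $\mathcal J$-orthogonal projection of a $\mathrm N(0,\mathcal J^{-1})$ vector on the $\mathcal J$-orthogonal complement of $E$.

**Theorem 3.** *Let $\bar P$ be a tame prior of black-box type. For almost every $\theta^*$ in its support, the tangent has an integer dimension $k\in\{0,\dots,d\}$ and, under A.1-A.2, the limit in (2) is*
$$\bar G_{\bar T}(\varphi)=\int\mathbb E\Big[\sup_{e\in E}\overline{\mathrm N}(e)\,\varphi(Z_E+e)\Big]\,\pi(\mathrm dE)\tag{4}$$
*for a probability distribution $\pi$ on the subspaces of dimension $d-k$.*

However intricately $\vartheta$ mixes the latent variables, the posterior separates the two types of uncertainty. Given $E$, it has $k$ Gaussian aleatoric directions and $d-k$ Gaussian epistemic ones. When $d=1$, only the two known BvM limits are possible.

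The number of epistemic directions also decides whether posterior credibilities bound error frequencies.

**Corollary 2.** *In Theorem 3, let $k<d$ and $r>0$. Then $\bar G_n(h^\top\mathcal Jh>r^2)\to\mathbb P(\chi^2_{k+2}>r^2)$ in probability.*

If the covariance of the score is $\mathcal J$, the ellipsoid $h^\top\mathcal Jh\le r^2$ misses $\theta^*$ with limiting frequency $\mathbb P(\chi^2_d>r^2)$. The limiting credibility of a miss is at least this frequency if and only if there are at most two epistemic directions.

### 5.4 Priors of statistical type

**Theorem 4.** *(i) Let $\bar T$ be flat of dimension $\alpha\in[0,d]$. There are tame priors $\bar P^{(1)},\bar P^{(2)},\dots$ of statistical type such that $\bar P^{(l)}$ has the same flat tangent $\bar T_l$ of dimension $\alpha$ at every point, and $\bar G_{\bar T_l}(\varphi)\to\bar G_{\bar T}(\varphi)$ for every bounded continuous $\varphi\ge0$.*

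*(ii) There is a prior of statistical type, with $q$ and $\vartheta$ infinitely differentiable, that has no tangent at any point. Under A.1-A.2, $\bar G_n$ tends to the Gaussian possibility function along one deterministic sequence of sample sizes, and to the Gaussian distribution along another.*

Limits of the form (4) have integer dimension, so (i) shows that Theorem 3 fails when the order is reversed. Part (ii) shows that smoothness cannot replace tameness in Theorem 2. Table 1 summarises the results.

| Prior | Dimension | Limit of the posterior |
|---|---|---|
| Continuous positive density | $d$ | Gaussian distribution |
| Continuous positive possibility function | $0$ | Gaussian possibility function |
| Tame, black-box type | an integer | decoupled form (4) |
| Tame, statistical type or any depth | any value in $[0,d]$ | form (2) |
| Smooth, statistical type | may not exist | may not exist |

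Table 1: Behaviour under A.1-A.2 at almost every point of the support.

## 6 CONCLUSION

For regular likelihoods, we have characterised the OPM priors that satisfy a BvM theorem, identified all the limits, and shown that tame hierarchical priors qualify almost everywhere on their support. For these priors, decoupling is guaranteed when the aleatoric variables come first, and can fail when the epistemic ones do. Our results concern a fixed dimension and bounded continuous test functions. Rates of convergence and growing dimension are not addressed.

# Supplementary Material

We write $\tau_a\psi=\psi(\cdot-a)$, $\epsilon_n=n^{-1/2}$, $\Delta_n=\sqrt n(\hat\theta_n-\theta^*)$ and $\psi_0(h)=\min\{1,(2-|h|)_+\}$. Let $\mathcal C_0$ be the countable set of finite maxima of functions $r\psi_0((\cdot-a)/s)$, with $r\ge0$, $s>0$ and $a$ rational. Its elements are tame, and each $\psi\in\mathcal C$ is a uniform limit of elements of $\mathcal C_0$ lying below it.

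If $\bar Q$ is sublinear and $\psi,\psi'\in\mathcal C$ vanish for $|h|>R$, then
$$|\bar Q(\psi)-\bar Q(\psi')|\le\bar Q(|\psi-\psi'|)\le\|\psi-\psi'\|_\infty\,\bar Q(\psi_0(\cdot/R)).$$
This gives the following density principle.

**(D)** A finite sublinear functional on $\mathcal C$ is determined by its values on $\mathcal C_0$. If sublinear functionals $\bar Q_n$ have finite limits on $\mathcal C_0$, then they converge on $\mathcal C$ to a sublinear $\bar Q$. Moreover, $\bar Q_n(\psi_n)\to\bar Q(\psi)$ whenever $\psi_n\to\psi$ uniformly with supports in a fixed ball.

## A PROOF OF THE BERNSTEIN-VON MISES CRITERION

*Proof of Proposition 1.* If $\psi\ne0$, every element of $\mathcal C$ lies below a finite sum of multiples of translates of $\psi$, so $\bar T(\psi)>0$. Since $\psi_0\le\psi_0(\cdot/2)$, we have $\alpha\ge0$.

Let $\psi_1,\psi_2\in\mathcal C$ be non-zero. Approximating the convolution by Riemann sums gives $\bar T(\psi_1*\psi_2)\le\bar T(\psi_1)\int\psi_2$. Replacing $\psi_1$ by $s^{-d}\psi_1(\cdot/s)$ and letting $s\to0$, we obtain
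$$\bar T(\psi_2)\int\psi_1\le\liminf_{s\to0}\,s^{\alpha-d}\,\bar T(\psi_1)\int\psi_2 .$$
Hence $\alpha\le d$. If $\alpha=d$, exchanging $\psi_1$ and $\psi_2$ shows that $\bar T(\psi)/\int\psi$ is constant. If $\bar T$ is additive, it is a translation-invariant Radon measure, so $\alpha=d$. This proves (i).

Let $\alpha=0$, let $\psi_1$ and $\psi_2$ have maximum $1$, and let $a$ maximise $\psi_2$. For $\eta<1$ and small $s$, we have $\eta\psi_1((\cdot-a)/s)\le\psi_2$. Hence $\bar T(\psi_1)\le\bar T(\psi_2)$ and, by symmetry, $\bar T$ is a multiple of the supremum. Finally, $\psi_0(\cdot/2)$ lies below a finite maximum of translates of $\psi_0$. If $\bar T$ commutes with maxima, this gives $2^\alpha\le1$. This proves (ii). □

Let $v_\kappa(h)=(1+|h|)^{-\kappa}$ and $\|\psi\|_\kappa=\sup|\psi|/v_\kappa$.

**Lemma 1.** *If $\bar T$ is a tangent of $\bar P$, there is $\alpha\ge0$ such that $\bar T(\psi(\cdot/s))=s^\alpha\bar T(\psi)$ for all $s>0$ and $c(\epsilon)=\epsilon^{\alpha+o(1)}$. Moreover, $\bar P_\epsilon(v_\kappa)=O(c(\epsilon))$ for some $\kappa>0$.*

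*Proof.* The function $b(\epsilon)=\bar P_\epsilon(\psi_0)$ is non-decreasing and at most $1$. The ratio $b(s\epsilon)/c(\epsilon)$ tends to $\bar T(\psi_0(\cdot/s))$, which is finite for all $s$ and positive for large $s$. Hence $b>0$, and $b(s\epsilon)/b(\epsilon)$ has a finite limit for every $s>0$. This limit is multiplicative and non-decreasing in $s$, so it equals $s^\alpha$ for some $\alpha\ge0$.

It follows that $b/c$ has a positive finite limit and that $b(\epsilon)=\epsilon^{\alpha+o(1)}$. The scaling of $\bar T$ follows from $\bar P_\epsilon(\psi(\cdot/s))=\bar P_{s\epsilon}(\psi)$.

There is also $D\ge1$ such that $b(2\epsilon)\le Db(\epsilon)$ for all $\epsilon>0$. Choose $\kappa$ with $2^\kappa>D$. We have $v_\kappa\le2^\kappa\sum_{i\ge0}2^{-i\kappa}\psi_0(\cdot/2^i)$. The series converges uniformly, so finite subadditivity gives $\bar P_\epsilon(v_\kappa)\le2^\kappa b(\epsilon)\sum_i(D2^{-\kappa})^i$. □

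**Lemma 2.** *Assume A.1-A.2. Suppose that, along a sequence of sample sizes, $\bar P_{\epsilon_n}/c_n\to\bar T$ on $\mathcal C$ and $\bar P_{\epsilon_n}(v_\kappa)=O(c_n)$. Then, along this sequence and for bounded continuous $\varphi\ge0$,*
$$\frac{\bar P\big(\varphi(\sqrt n(\cdot-\hat\theta_n))L_n\big)}{c_n\,L_n(\hat\theta_n)}=\bar T\big(\tau_{\Delta_n}(\varphi\overline{\mathrm N})\big)+o_P(1).$$

*Proof.* By the uniform law of large numbers, $\hat\theta_n$ is consistent, and a Taylor expansion of the score shows that $\Delta_n$ tends in law to a non-degenerate Gaussian. Let $g_n(h)=L_n(\hat\theta_n+h/\sqrt n)/L_n(\hat\theta_n)$. Expanding at $\hat\theta_n$ and applying the uniform law to the Hessian gives $g_n/\overline{\mathrm N}\to1$ uniformly on bounded sets, in probability.

Take a small open ball around $\theta^*$. With probability tending to one, the same expansion gives $\log g_n(h)\le-\frac14h^\top\mathcal Jh$ when $\hat\theta_n+h/\sqrt n$ is in the ball, and A.1 gives $\log g_n\le-c'n$ on the rest of $\Theta$, for some $c'>0$. As $\Theta$ is bounded, $g_n(h)\le e^{-c''|h|^2}$ for all $h$, with $c''>0$. Hence $\|g_n-\overline{\mathrm N}\|_\kappa=o_P(1)$.

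The left-hand side in the statement equals $\bar P_{\epsilon_n}(\tau_{\Delta_n}(\varphi g_n))/c_n$. The functionals $\bar P_{\epsilon_n}/c_n$ are uniformly Lipschitz for $\|\cdot\|_\kappa$, and $\|\tau_a\psi\|_\kappa\le(1+|a|)^\kappa\|\psi\|_\kappa$. We may therefore replace $g_n$ by $\overline{\mathrm N}$. The same Lipschitz bound shows that these functionals converge to $\bar T$ uniformly on compact subsets of the $\|\cdot\|_\kappa$-closure of $\mathcal C$. The set $\{\tau_a(\varphi\overline{\mathrm N}):|a|\le R\}$ is such a subset, and $\Delta_n$ is tight. □

*Proof of Theorem 1.* If (b) holds, Lemmas 1 and 2 apply, and the translation by $\Delta_n$ has no effect on $\bar T$. This gives (2), (3) and (a).

Assume (a), with limits $\bar G(\varphi)$, and define the improper OPM $\bar T(\psi)=\bar G(\psi/\overline{\mathrm N})$. Let $Y_n=\bar P_{\epsilon_n}(\tau_{\Delta_n}g_n)$, which is positive by A.1 and A.3. Since $g_n/\overline{\mathrm N}\to1$ locally uniformly,
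$$\bar P_{\epsilon_n}(\tau_{\Delta_n}\psi)/Y_n\longrightarrow\bar T(\psi)\quad\text{in probability, for all }\psi\in\mathcal C.$$

Fix $a\in\mathbb R^d$. The limit law of $\Delta_n$ charges every neighbourhood of $a$. A diagonal argument therefore selects one outcome for each $n$, giving deterministic values $a_n\to a$ of $\Delta_n$ and $y_n$ of $Y_n$, such that $\bar P_{\epsilon_n}(\tau_{a_n}\psi)/y_n\to\bar T(\psi)$ for all $\psi\in\mathcal C_0$.

For $\epsilon\in(\epsilon_{n+1},\epsilon_n]$ and $\psi\in\mathcal C$, apply (D) to the functions $\tau_{-a_n}[\psi(\epsilon_n\,\cdot/\epsilon)]$. As $\epsilon_n/\epsilon\to1$, we obtain $\bar P_\epsilon(\psi)/y_n\to\bar T(\tau_{-a}\psi)$. Thus $\bar T\circ\tau_{-a}$ is a tangent at $\theta^*$ for every $a$.

By uniqueness of tangents, $\bar T\circ\tau_a=\gamma(a)\bar T$ with $\gamma(a)>0$, and so $\gamma(2a)=\gamma(a)^2$. Lemma 1 and the identity $(\tau_a\psi)(\cdot/2)=\tau_{2a}[\psi(\cdot/2)]$ give $\gamma(2a)=\gamma(a)$. Hence $\gamma=1$ and $\bar T$ is flat.

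Finally, for a flat $\bar T$, the functional $\varphi\mapsto\inf\{\bar T(\psi):\psi\in\mathcal C,\ \psi\ge\varphi\mathbf 1_\Theta\}$ is sublinear and agrees with $\bar T$ on the elements of $\mathcal C$ supported in $\Theta$. Once normalised, it is a prior with tangent $\bar T$ at $\theta^*$. □

*Proof of Corollary 1.* Let $a$ maximise $\overline{\mathrm N}$ on $A$. By convexity, the function $\varphi(h)=\min\{1,\exp(a^\top\mathcal J(h-a))\}$ is at least $\mathbf 1_A$. Also $\varphi\overline{\mathrm N}\le\overline{\mathrm N}(a)\,\tau_a\overline{\mathrm N}$, so $\bar G_{\bar T}(\varphi)\le\overline{\mathrm N}(a)$. □

## B PROOF OF THEOREM 2 (HIERARCHICAL PRIORS)

The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal (van den Dries et al., 1994): its subsets of the line are finite unions of points and intervals. We use the following consequences. For T.1-T.3, see van den Dries (1998), and for T.4, see Yomdin and Comte (2004, Chapter 5).

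- **T.1** Suprema, limits, derivatives and dimensions of fibres depend tamely on parameters.
- **T.2** A tame set splits into finitely many $C^2$ cells, on each of which a given tame function is $C^2$. The frontier $\bar K\setminus K$ of a non-empty tame set $K$ has smaller dimension than $K$, and $\bar K$ has the same dimension as $K$. In particular, a tame set has a null boundary, and is either null or contains a ball.
- **T.3** The functions of one variable in a tame family are piecewise monotone, with a bounded number of pieces.
- **T.4** For a tame family of sets of dimension at most $j$, there is $C$ such that the intersection of any member with any ball of radius $r$ is covered by $C(r/\epsilon)^j$ balls of radius $\epsilon$, for all $\epsilon\le r$.

A function $F$ with values in $[0,\infty]$ is *almost tame* if, for every $\delta>0$, there is a tame $G$ with $e^{-\delta}G\le F\le e^\delta G$. This property is preserved by sums, products and well-defined quotients. The next lemma is proved in Appendix E.

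**Lemma 3.** *If $F$ is almost tame on $\mathbb R^m\times\mathbb R$, then so are $x\mapsto\sup_yF(x,y)$ and $x\mapsto\int F(x,y)\mathrm dy$.*

Applying it once for each latent variable shows that, for a tame prior and $\psi\in\mathcal C_0$, the function
$$F_\psi(t,\epsilon)=\bar P\big(\psi((\cdot-t)/\epsilon)\big)$$
is almost tame.

**Lemma 4.** *Let $H$ be almost tame on $\mathbb R^d\times(0,1)$. Then $\lambda(t)=\lim_{\epsilon\to0}H(t,\epsilon)$ exists in $[0,\infty]$ for every $t$, and $\{\lambda=0\}$ is tame. For almost every $t$ with $\lambda(t)<\infty$, we have $H(t',\epsilon)\to\lambda(t)$ as $(t',\epsilon)\to(t,0)$.*

*Proof.* If $H$ is tame, then $\lambda$ exists by T.3 and is tame. For each $i$, the tame sets
$$\{t:\lambda(t)<\infty,\ |H(t,\epsilon)-\lambda(t)|\le1/i\text{ for all }\epsilon<1/l\},\qquad l\ge1,$$
cover $\{\lambda<\infty\}$. The last claim holds outside the boundaries of these sets and the discontinuities of $\lambda$, which together form a null set. The general case follows by taking tame approximations with $\delta=1,\frac12,\frac13,\dots$ □

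*Proof of Theorem 2.* **Existence of the tangent.** Let $b(\epsilon)=F_{\psi_0}(\theta^*,\epsilon)$, so that $b(\epsilon)\ge\epsilon^K$ for small $\epsilon$. By Lemma 4, $b(2\epsilon)/b(\epsilon)$ has a limit. This limit is finite, since otherwise $b(2^{-l})$ would decay faster than any geometric sequence.

Each $\psi\in\mathcal C_0$ lies below a multiple of some $\psi_0(\cdot/2^l)$. Hence $F_\psi(\theta^*,\epsilon)/b(\epsilon)$ is bounded as $\epsilon\to0$, and it converges by Lemma 4. By (D), the limits define a tangent with $\bar T(\psi_0)=1$. This proves (i).

**Almost every point satisfies the condition in (i).** Let $G$ be tame and within a factor $2$ of $F_{\psi_0}$. The support is the tame set $\{t:G(t,\epsilon)>0\text{ for all }\epsilon>0\}$. Let $S_l$ be its subset on which $G(t,\epsilon)\le\epsilon^{d+1}$ for all $\epsilon<1/l$.

If $S_l$ contained a ball $B$, covering $B$ by $O(\epsilon^{-d})$ balls of radius $\epsilon$ centred in $B$ would give $\bar P(B)=O(\epsilon)$. Then $\bar P(B)=0$, which is impossible for a ball within the support. So each $S_l$ is null. At any other point $t$ of the support, $G(t,\epsilon)>\epsilon^{d+1}$ for arbitrarily small $\epsilon$, hence for all small $\epsilon$ by o-minimality. Thus
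$$F_{\psi_0}(t,\epsilon)\ge\epsilon^{d+1}/2\quad\text{for all small }\epsilon,\tag{5}$$
and (i) provides a tangent $\bar T^t$, normalised by $F_{\psi_0}(t,\epsilon)$.

**Translation invariance.** Fix $\psi\in\mathcal C_0$, a non-zero $a\in\mathbb Q^d$ and $\delta>0$. Let $\tilde F=F_\psi+\epsilon^{d+2}$, and now let $G$ be tame and within a factor $e^\delta$ of $\tilde F$. Then $|\log G(t,\epsilon)|\le C\log(1/\epsilon)$ for all $t$ and all $\epsilon\le1/2$. By T.3, the total variation of $\log G(\cdot,\epsilon)$ on any line is at most $C'\log(1/\epsilon)$.

A function $g$ on $\mathbb R$ with total variation $V$ satisfies $\int|g(u+\epsilon)-g(u)|\mathrm du\le\epsilon V$. Integrating over the lines parallel to $a$, we obtain, for any ball $B$,
$$\int_B\big|\log G(t+\epsilon a,\epsilon)-\log G(t,\epsilon)\big|\,\mathrm dt=O\big(\epsilon\log(1/\epsilon)\big).$$
We apply Fatou's lemma and then let $\delta\to0$ along a sequence. For almost every $t$, this gives
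$$\liminf_{\epsilon\to0}\big|\log\tilde F(t+\epsilon a,\epsilon)-\log\tilde F(t,\epsilon)\big|=0 .$$
By (5), after division by $F_{\psi_0}(t,\epsilon)$, the two values of $\tilde F$ tend to $\bar T^t(\tau_a\psi)$ and $\bar T^t(\psi)$. These limits are therefore equal.

There are countably many pairs $(\psi,a)$. By (D), $\bar T^t$ is translation invariant for almost every $t$ in the support, and it is then flat by Lemma 1. Theorem 1 completes the proof. □

## C PROOF OF THEOREM 3 (DECOUPLING)

Write $z=(x,y)$, with $x$ aleatoric and $y$ epistemic. Let $f_x(s)=\sup\{q(x,y):\vartheta(x,y)=s\}$, with $\sup\emptyset=0$. Then $f$ is tame and
$$\bar P(\varphi)=\int\sup_sf_x(s)\varphi(s)\,\mathrm dx,\qquad\int\|f_x\|_\infty\,\mathrm dx=1.$$
Let $K_x=\{f_x>0\}$. For a subspace $E$, define
$$\bar T_E(\psi)=\int_{E^\perp}\sup_{e\in E}\psi(u+e)\,\mathrm du .$$
On subspaces of a fixed dimension, $\bar T_E(\psi)$ is continuous in $E$ for $\psi\in\mathcal C$, and $\bar T_E(\psi_0)$ is a positive constant.

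**Localisation.** For an open ball $B$, let $j(B)$ be the largest $j\ge0$ such that $\{x:\dim(K_x\cap B)=j\}$ has non-empty interior. Set $j(B)=-1$ if there is none, which happens exactly when $\bar P(B)=0$. The function $t\mapsto\min_rj(B(t,r))$ is tame and integer-valued, so it is locally constant outside a null set.

Almost all of the support is therefore covered by countably many open balls $U$ such that $j(B)=j(U)\ge0$ for every open ball $B\subseteq U$. Fix such a $U$, and let $j=j(U)$ and $k=d-j$.

**Step 1: a fixed realisation.** For almost every $x$, the function $f_x$ is bounded and $K=K_x\cap U$ has dimension at most $j$. Split $K$ into $C^2$ cells on which $f_x$ is continuous. We take these to be the fibres of one decomposition in $(x,s)$, so that all the objects below are measurable in $x$.

Let $S$ be the closure of the union of the cells of dimension less than $j$ and of the frontiers of all the cells. Then $\dim S<j$, with $S$ empty if $j=0$. The set $M=K\setminus S$ is a closed $j$-dimensional $C^2$ submanifold of $\mathbb R^d\setminus S$, possibly empty, on which $f_x$ is continuous. Denote its tangent space at $s$ by $E(s)$.

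Let $\psi,w\in\mathcal C$, with $\psi$ supported in the ball of radius $R$ and $w$ supported in $U$. We claim that
$$I_\epsilon(x)\doteq\epsilon^{-k}\int w(t)\sup_sf_x(s)\,\psi\Big(\frac{s-t}\epsilon\Big)\mathrm dt\ \longrightarrow\ \int_Mw(s)f_x(s)\,\bar T_{E(s)}(\psi)\,\mathcal H^j(\mathrm ds),\tag{6}$$
where $\mathcal H^j$ is the Hausdorff measure. For $\epsilon$ below a threshold independent of $x$, only the points $t$ within $R\epsilon$ of $K$ contribute. By T.4, their volume is $O(\epsilon^k)$, so that
$$I_\epsilon(x)\le C\|f_x\|_\infty,\quad\text{with }C\text{ independent of }x\text{ and }\epsilon.\tag{7}$$

Suppose first that $w$ vanishes near $S$. In a tubular neighbourhood of the relevant compact part of $M$, write $t=s-\epsilon u$, with $s\in M$, $u\perp E(s)$ and $|u|\le R$. Then $\mathrm dt=\epsilon^k(1+o(1))\,\mathrm du\,\mathcal H^j(\mathrm ds)$ uniformly, and
$$\sup_{s'}f_x(s')\,\psi\Big(u+\frac{s'-s}\epsilon\Big)\longrightarrow f_x(s)\sup_{e\in E(s)}\psi(u+e).$$
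Dominated convergence gives (6) in this case.

In general, T.4 covers $S$ by $O(\eta^{1-j})$ balls of radius $\eta$. It also covers the part of $K$ in each concentric ball of radius $3\eta$ by $O((\eta/\epsilon)^j)$ balls of radius $\epsilon$. For small $\epsilon$, the points $t$ within $\eta$ of $S$ thus contribute $O(\eta)$ to $I_\epsilon(x)$. Cutting $w$ off within distance $\eta$ of $S$ and letting $\eta\to0$ proves (6).

**Step 2: averaging.** By (6), (7) and Fubini's theorem, for $\psi\in\mathcal C_0$,
$$\int w(t)\,\epsilon^{-k}F_\psi(t,\epsilon)\,\mathrm dt\longrightarrow\int\bar T_E(\psi)\,\rho_w(\mathrm dE),\tag{8}$$
where $\rho_w$ is the image of $w(s)f_x(s)\mathcal H^j(\mathrm ds)\mathrm dx$ under the tangent-space map. It is a measure on the compact space of $j$-dimensional subspaces, and taking $\psi=\psi_0$ shows that it is finite. If $w\ne0$, then $\rho_w\neq0$, because $j(B)=j$ for any ball $B$ on which $w>0$.

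**Step 3: from averages to points.** By Lemma 4, $\lambda_\psi(t)=\lim_{\epsilon\to0}\epsilon^{-k}F_\psi(t,\epsilon)$ exists. It is finite almost everywhere in $U$, by (8) and Fatou's lemma. Call $t\in U$ *good* if, for every $\psi\in\mathcal C_0$,
$$\epsilon^{-k}F_\psi(t',\epsilon)\to\lambda_\psi(t)<\infty\quad\text{as }(t',\epsilon)\to(t,0).$$
By Lemma 4, almost every point of $U$ is good.

The tame set $U\cap\{\lambda_{\psi_0}=0\}$ is null. Otherwise it would contain a ball centred at a good point. For a non-zero $w$ supported close to that point, dominated convergence in (8) would give $\rho_w=0$, contradicting Step 2.

Let $\theta^*$ be good, with $\lambda_{\psi_0}(\theta^*)>0$. Take probability densities $w_l\in\mathcal C$ whose supports shrink to $\theta^*$. By (8) and goodness,
$$\int\bar T_E(\psi)\,\rho_{w_l}(\mathrm dE)\longrightarrow\lambda_\psi(\theta^*),\qquad\psi\in\mathcal C_0 .$$
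The case $\psi=\psi_0$ shows that the masses of the $\rho_{w_l}$ have a positive finite limit. A subsequence therefore converges weakly to some $\rho\neq0$. By (D), the tangent at $\theta^*$ is $\bar T=\int\bar T_E\,\rho(\mathrm dE)$, with $c(\epsilon)=\epsilon^k$. It is flat of dimension $k$.

**Step 4: the limit.** Replacing $E^\perp$ by the $\mathcal J$-orthogonal complement of $E$ multiplies $\bar T_E$ by a constant. For $u$ in that complement and $e\in E$, we have $\overline{\mathrm N}(u+e)=\overline{\mathrm N}(u)\overline{\mathrm N}(e)$. Hence
$$\frac{\bar T_E(\varphi\overline{\mathrm N})}{\bar T_E(\overline{\mathrm N})}=\mathbb E\Big[\sup_{e\in E}\overline{\mathrm N}(e)\varphi(Z_E+e)\Big].$$
This gives (4), with $\pi(\mathrm dE)\propto\bar T_E(\overline{\mathrm N})\rho(\mathrm dE)$. □

*Proof of Corollary 2.* The variable $Y=Z_E^\top\mathcal JZ_E$ has the $\chi^2_k$ distribution. Since $E\ne\{0\}$, for $\varphi$ the indicator of $h^\top\mathcal Jh>r^2$, the supremum in (4) equals
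$$\min\{1,e^{-(r^2-Y)/2}\}=\mathbb P(Y+Y'>r^2\mid Y),$$
where $Y'\sim\chi^2_2$ is independent of $Y$. The right-hand side of (4) is then $\mathbb P(\chi^2_{k+2}>r^2)$. As this is continuous in $r$, we conclude by placing the indicator between continuous functions of $h^\top\mathcal Jh$. □

## D PROOF OF THEOREM 4 (PRIORS OF STATISTICAL TYPE)

*Part (i).* Fix a non-zero $\psi\in\mathcal C_0$. Apply the Hahn-Banach theorem to $g\mapsto\bar T(g_+)$ on the space of compactly supported continuous functions. It gives a linear form $\nu$ with $\nu(g)\le\bar T(g_+)$ and $\nu(\psi)=\bar T(\psi)$. This form is positive, so $\nu$ is a Radon measure dominated by $\bar T$.

By translation invariance, the mollifications of $\nu$ are also dominated by $\bar T$. We approximate their densities from below by compactly supported step functions. Doing so for all $\psi$, we obtain non-zero step functions $p_1,p_2,\ldots\ge0$, each dominated by $\bar T$, such that $\bar T(\psi)=\sup_i\int\psi p_i$ on $\mathcal C_0$, and hence on $\mathcal C$ by (D).

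Define the tame prior of statistical type
$$\bar P^{(l)}(\varphi)\propto\max_{i\le l}\ \sup_{\mu\in\mathbb R^d,\ 0<\sigma\le1}\sigma^\alpha\int\varphi(\mu+\sigma u)\,p_i(u)\,\mathrm du .$$
Substitute $\mu=\theta^*+\epsilon a$ and $\sigma=\epsilon s$. Up to the normalising constant, $\epsilon^{-\alpha}\bar P^{(l)}_\epsilon(\psi)$ increases, as $\epsilon\to0$, to the Morrey-type norm
$$\bar T_l(\psi)=\max_{i\le l}\ \sup_{a\in\mathbb R^d,\ s>0}s^\alpha\int\psi(a+su)\,p_i(u)\,\mathrm du .$$
Since $s^\alpha\bar T(\psi(a+s\,\cdot))=\bar T(\psi)$, we have $\max_{i\le l}\int\psi p_i\le\bar T_l(\psi)\le\bar T(\psi)$. Thus $\bar T_l$ is finite, is flat of dimension $\alpha$, and increases to $\bar T$ on $\mathcal C$. The same convergence holds on all non-negative continuous functions, since the extension is a supremum. This proves (i).

*Part (ii).* Take smooth functions $\chi,\tilde\chi\ge0$ supported in $(1/2,1)$, with $\max\chi=1$ and $\tilde\chi=1$ on the support of $\chi$. The functions
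$$f(y)=\sum_{j\ge0}e^{-j^2}\chi(2^jy),\qquad\sigma(y)=\sum_{j\ge0}e^{-j^3}\tilde\chi(2^jy)$$
are infinitely differentiable, because all the differentiated series converge uniformly. Let $(y,\mu)\in\mathbb R\times\mathbb R^d$ have possibility function $f(y)$. Given $(y,\mu)$, let $W$ be a standard Gaussian vector, and set $\theta=\mu+\sigma(y)W$. At every $\theta^*$,
$$\bar P_\epsilon(\psi)=\sup_{j\ge0}e^{-j^2}A(e^{-j^3}/\epsilon),\qquad A(s)=\sup_a\mathbb E[\psi(a+sW)].$$
For non-zero $\psi\in\mathcal C$, we have $A(s)\le\min\{\sup\psi,\,(2\pi s^2)^{-d/2}\int\psi\}$. The first bound is asymptotically exact as $s\to0$, and the second as $s\to\infty$.

Let $j\to\infty$, with $\epsilon\sim je^{-j^3}$ or $\epsilon\sim j^{-1}e^{-j^3}$. The terms of index above $j$ are $O(e^{-(j+1)^2})$, and those of index below $j$ are $O(j^de^{-3j^2+3j})$. Both are $o(j^{-d}e^{-j^2})$, so the term of index $j$ dominates. In the two cases respectively,
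$$\bar P_\epsilon(\psi)\sim e^{-j^2}\sup\psi\qquad\text{and}\qquad\bar P_\epsilon(\psi)\sim(2\pi j^2)^{-d/2}e^{-j^2}\int\psi .$$
Hence there is no tangent. Both sequences can be taken of the form $\epsilon=n^{-1/2}$.

The prior is translation invariant. Bounding $v_{d+1}$ by a summable combination of translates of $\psi_0$ therefore gives $\bar P_\epsilon(v_{d+1})\le C\bar P_\epsilon(\psi_0)$. Lemma 2 applies along both sequences and yields the two limits. □

## E PROOF OF LEMMA 3 (TAME INTEGRATION)

We use two further published results. In an ordered field containing $\mathbb R$, write $u\preceq w$ if $|u|\le C|w|$ for some real $C$. Write $u\asymp w$ if $u\preceq w\preceq u$, and $u\prec w$ if $w\preceq u$ fails.

- **T.5** (van den Dries et al., 1994, Section 4.) Every tame function is piecewise given by compositions of $\exp$, $\log$ and functions definable in $\mathbb R_{\mathrm{an}}$, the structure without the unrestricted exponential.
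- **T.6** (Valuation inequality; van den Dries, 1997, Section 5.) Let $M\subseteq K$ be elementary extensions of $\mathbb R_{\mathrm{an}}$, with $K$ generated by $M$ and $r$ further elements under the functions definable in $\mathbb R_{\mathrm{an}}$. For any non-zero $u_0,\dots,u_r\in K$, there are integers $n_i$, not all zero, and $c\in M$ such that $\prod_iu_i^{n_i}\asymp c$.

Suprema and integrals preserve two-sided multiplicative bounds, so we may assume that $F$ is tame. The supremum is then tame by T.1.

**Reduction to approximate primitives.** Let $f$ equal $F$ where $F$ is finite, and $0$ elsewhere. Fix $\delta>0$. For a real-valued tame $G$, let $A_G$ be the tame set on which $\partial_yG$ exists and $e^{-\delta}f\le\partial_yG\le e^\delta f$. We claim that finitely many sets $A_G$ cover $\mathbb R^{m+1}$, up to a tame set with finite fibres over $\mathbb R^m$.

Granting this, take a cell decomposition compatible with these sets and with $\{F=\infty\}$. Only the cells with interval fibres $a(x)<y<b(x)$ contribute to the integral, and each of them lies in some $A_G$. On such a cell, either $F=\infty$, or the integral over the fibre is within a factor $e^\delta$ of the tame function $G(x,b(x)-)-G(x,a(x)+)$. Summing over the cells proves the lemma.

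**A differential field.** Suppose that the claim fails. By the compactness theorem, some elementary extension of $\mathbb R_{\mathrm{an},\exp}$ contains a point $(x,y)$ lying in no $A_G$ and in no tame set with finite fibres. Let $M$ be the set of values of tame functions at $x$, and $N$ the set of their values at $(x,y)$. Both are elementary substructures, and $y\notin M$.

By o-minimality, any property definable over $M$ that holds at $y$ holds on an open interval around $y$ with endpoints in $M\cup\{\pm\infty\}$. Such an interval contains points of $M$. Differentiation in $y$ is therefore a well-defined derivation $u\mapsto u'$ on $N$, whose constants are the elements of $M$.

We now write $f$ for $f(x,y)\in N$. It is positive, since $(x,y)\notin A_0$. Moreover,
$$\text{no }G\in N\text{ satisfies }G'\asymp f,\tag{9}$$
since dividing such a $G$ by the standard part of $G'/f$ would put $(x,y)$ in one of the excluded sets.

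Write $u^\dagger=u'/u$. Call $u\in N$ *new* if $u\not\asymp c$ for all $c\in M$; then $u$ and $u^\dagger$ are non-zero. We have
$$w\text{ new and }b\preceq1\quad\Longrightarrow\quad b'\prec w^\dagger.\tag{10}$$
Indeed, suppose that $w^\dagger\preceq b'$. There are then a real $C$ and an interval as above on which $w$ and $b$ are $C^1$, $w\neq0$, $b$ is monotone, $|b|\le C$ and $|w^\dagger|\le C|b'|$. On this interval, $\log|w|$ varies by at most $2C^2$. Thus $w\asymp w(c)\in M$ for any $c\in M$ in the interval, a contradiction.

**An infinite independent sequence.** If $t'\ne0$, then $f/t'$ is new. Otherwise $f\asymp(ct)'$ for some $c\in M$, contrary to (9). Taking $t=y$, and then $t=\log|u_i|$, we can define new elements
$$u_0=f,\qquad u_{i+1}=f/u_i^\dagger .$$
They satisfy $u_{i+1}^\dagger\prec u_i^\dagger$. Otherwise $b=u_i^\dagger/u_{i+1}^\dagger\preceq1$, and (10) gives
$$(u_{i+1}b)'=u_{i+1}u_i^\dagger+u_{i+1}b'=f\,(1+b'/u_i^\dagger)\asymp f,$$
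contrary to (9).

Suppose that $\prod_{i=l}^ru_i^{n_i}\asymp c\in M$, with integers $n_i$ and $n_l\ne0$. Then $b=c^{-1}\prod_iu_i^{n_i}\asymp1$, and
$$b'\asymp b^\dagger=\sum_{i=l}^rn_iu_i^\dagger\asymp u_l^\dagger,$$
contrary to (10). The $u_i$ thus satisfy no relation of the kind in T.6.

**The contradiction.** By T.5, there are fields $M=K_0\subset K_1\subset\dots\subset K_r$ with $f\in K_r$, where $K_i$ is generated by $K_{i-1}$ and one element $t_i\notin K_{i-1}$ under the functions definable in $\mathbb R_{\mathrm{an}}$. Here $t_1=y$, and each later $t_i$ is the exponential or the logarithm of an element of $K_{i-1}$.

We show by induction that $K_i$ is closed under the derivation. If $K_{i-1}$ is, then $t_1',\dots,t_i'\in K_i$. Any element of $K_i$ has the form $\Phi(t_1,\dots,t_i)$, with $\Phi$ definable over $M$ in the language of $\mathbb R_{\mathrm{an}}$. The tuple $(t_1,\dots,t_i)$ is independent over $M$, so it lies in no such definable set of dimension less than $i$. Hence $\Phi$ is $C^1$ near it, and the chain rule gives $\Phi(t)'=\sum_l\partial_l\Phi(t)\,t_l'\in K_i$.

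It follows that $u_0,\dots,u_r\in K_r$, which contradicts T.6. This proves the claim and the lemma. □
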